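\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{remark}{\par\smallskip\noindent\textbf{Remark.} }{\par\smallskip}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\by}{\boldsymbol{y}}

\begin{document}

\title[Fast Bayesian prediction requires modeling the covariates]{Fast Bayesian Prediction from Clustered Covariates Requires a Model for the Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bayesian regression usually conditions on the covariates. The VariScan framework of Guha and Baladandayuthapani models them instead, as noisy copies of latent vectors allocated by a Poisson-Dirichlet process. This paper proves that, for such data, conditioning has a price that no prior can remove. Suppose there are $n$ subjects, the number $p$ of covariates is polynomially larger, and $s$ large clusters drive the response. Every Bayesian regression model whose prior does not depend on the covariates has average Kullback--Leibler prediction risk of order at least $\sqrt{s\log p/n}$, whatever its likelihood. A Gaussian version of VariScan has risk $O(s\log p/n)$. The lower bound is sharp up to constants for each coefficient vector. When the within-cluster correlations are weak, there are sample sizes at which the risk of VariScan tends to zero and the risk of every such regression model does not.
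\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

In many regression problems with $n$ subjects and $p\gg n$ covariates, the covariates come in correlated groups, and each group reflects one underlying process. A Bayesian analysis can then proceed in two ways. {\it (i) Conditional modeling:} specify a likelihood for the response given the covariates, and put a prior on its parameters. {\it (ii) Joint modeling:} describe the covariates as well, and let their inferred structure shape the regression. The first route is standard, and is justified by taking the regression parameters to be a priori independent of the covariate distribution (Gelman et al., 2013, Section 14.1). The VariScan framework of Guha and Baladandayuthapani (2016) takes the second. It clusters the covariates by a Poisson-Dirichlet process (PDP) and regresses the response on cluster representatives.

This paper determines the best predictive performance available on the first route when the data have the VariScan structure, and shows that the second route is polynomially better.

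\subsection{Motivating question}

Guha and Baladandayuthapani (2016) support joint modeling by a theorem on cluster recovery and by empirical comparisons with several regression methods. This leaves open whether the covariate model is needed for prediction. The conditional likelihood already depends on the whole covariate matrix, correlations included. A sufficiently rich prior, perhaps one with its own latent partition of the covariates, might therefore exploit the clusters without modeling them. Something similar does happen for low-dimensional manifolds, to which Gaussian process regression adapts with no model for the covariates (Yang and Dunson, 2016). We ask whether any prior, on any family of regression models, can do the same for clusters.

\subsection{Challenges in prediction from redundant covariates}

Suppose the response depends on one latent variable, of which a large cluster of covariates are noisy copies. An average of $t$ copies estimates the latent variable with squared error of order $1/t$. A variable selection prior pays about $\log p$ for each copy it uses, so its total loss over $n$ subjects is about $n/t+t\log p$. The best value is of order $\sqrt{n\log p}$. A joint model can find the entire cluster from the correlations among $O(\log p)$ subjects.

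This calculation concerns one kind of prior. A general prior can be dense or hierarchical, its regression functions can be nonlinear, and its predictions average over many of them. Even a single test subject carries information on the partition, which a nonlinear function might extract. Minimax lower bounds cannot settle the question, because good predictors exist.

\subsection{Slow rates for conditional models and fast rates for joint models}

We show that the variable selection calculation is nevertheless the answer for all conditional models. Let the response depend on $s$ clusters, with coefficients $\beta_k$ and sizes $m_k$, and let $\tau$ be the within-cluster noise level. Theorem \ref{T:cond} identifies the smallest cumulative Kullback--Leibler risk of a conditional model, up to constant factors and an additive $O(\log p)$, as
\begin{equation}\label{Phi}
\Phi_n=\sum_{k=1}^s\min\Bigl\{n\beta_k^2,\ \ \tau|\beta_k|\sqrt{n\log p},\ \ m_k\log p\Bigr\}.
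\end{equation}
The same lower bound holds for variable selection with $g$-priors. Theorem \ref{T:joint} shows that a Gaussian version of VariScan has cumulative risk $O(\Psi_n+\tau^4\log p)$, where
\begin{equation}\label{Psi}
\Psi_n=\sum_{k=1}^s\min\bigl\{n\beta_k^2,\ \log p\bigr\}.
\end{equation}
For fixed $\tau$, equal coefficients and large clusters, the two orders are $\sqrt{ns\log p}$ and $s\log p$. The separation holds when the true partition is drawn from a PDP (Corollary \ref{C:PDP}).

The lower bound has three steps. First, a model with risk $R$ produces posterior draws that carry at most $R$ nats of information about the cluster memberships. Second, however this information is encoded, it is worth no more than the names of $O(R/\log p)$ cluster members. The other members look like pure noise to every function of a new subject. Third, an explicit test statistic detects that those other members are not being used.

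\subsection{Existing approaches and limitations}\label{S:lit}

Regression on cluster averages or estimated factors is well established (Bair et al., 2006; Park et al., 2007; B\"uhlmann et al., 2013; Bing et al., 2021), and so are joint Bayesian factor regressions (West, 2003; Hahn et al., 2013). A preliminary version of VariScan states consistency results for selection and prediction (Guha and Baladandayuthapani, 2014). Cornacchia and Massouli\'e (2026) analyze neural networks on clustered features. This work shows what particular procedures can achieve. Known negative results for correlated designs concern particular classes of estimators, such as coordinate-separable penalties (Zhang et al., 2017), or computational limits (Kelner et al., 2024). Similarly, Ng and Jordan (2001) compare one generative classifier with one discriminative classifier.

The closest precedents are results on Bayesian methods that ignore the design. Robins and Ritov (1997) and Ritov et al.\ (2014) show that they can fail to estimate a scalar functional when the regression function is too rough to be learned. Livni and Moran (2020) show that no fixed prior gives nonvacuous PAC-Bayes bounds for thresholds on very large ordered sets. Bilodeau et al.\ (2023) show that minimax rates for conditional densities are governed by empirical rather than uniform entropy, and attain them with a design-dependent prior. Ryabko (2016) constructs a class of processes for which every mixture over the class has large regret on data from outside it. Our result concerns prediction in a well-specified Gaussian linear regression. It allows mixtures over arbitrary conditional densities, and it gives the sharp order of the loss. To our knowledge, no earlier result does this.

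Several tools are borrowed. The decomposition in Lemma \ref{L:core} is a form of the density-restoring partition of G\"o\"os et al.\ (2020). The idea of replacing arbitrary advice by a few revealed coordinates comes from cryptography (Unruh, 2007; Coretti et al., 2018). Lemma \ref{L:select} is a selection bias bound of the type studied by Russo and Zou (2016), and our upper bounds use the resolvability argument of Barron (1998).

The paper proceeds as follows. Section \ref{S:model} defines the data and the competing models, and Section \ref{S:post} describes prediction from the joint model. Section \ref{S:rates} states the results, and Section \ref{S:concl} discusses their scope. The Appendix contains the proofs.

\section{Model}\label{S:model}

We describe the data-generating process first (Section \ref{S:truth}), followed by the conditional models (Section \ref{S:conditional}) and the joint model (Section \ref{S:joint}).

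\subsection{Covariates and responses}\label{S:truth}

Allocation variables $\bc=(c_1,\dots,c_p)$ partition the covariates into clusters. The clusters $A_1,\dots,A_s$, of sizes $m_1,\dots,m_s$, are the \textbf{cluster predictors}. For subjects $i=1,2,\dots$,
\begin{equation}\label{truth}
x_{ij}=v_{ic_j}+\tau\epsilon_{ij},\qquad y_i=\sum_{k=1}^s\beta_kv_{ik}+\sigma e_i,\qquad \sum_{k=1}^s\beta_k^2\le1,
\end{equation}
where all the $v_{ik}$, $\epsilon_{ij}$ and $e_i$ are independent $N(0,1)$ variables. Write $x_i=(x_{i1},\dots,x_{ip})$, and let $\bX$ and $\by$ collect the covariates and responses of the first $n$ subjects. The true conditional density $f_0(y\mid x)$ is that of a Gaussian linear regression, with coefficient $\beta_k/(\tau^2+m_k)$ on each member of $A_k$.

Throughout, $\sigma>0$ and $\tau_*>0$ are fixed, $\tau\ge\tau_*$, and $p\ge\max(3,n,\tau^2)$. The letter $C$ denotes a positive constant, possibly different at each occurrence, that depends only on the quantities declared fixed. In particular, it does not depend on $n,p,s,\tau$, the $m_k$ or the $\beta_k$.

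\medskip
\noindent\textbf{Prediction risk.} Let $\hat f_i(\cdot\mid x_i)$ be a predictive density for $y_i$, computed from $x_i$ and the first $i-1$ subjects. Its cumulative Kullback--Leibler risk is
\begin{equation}\label{risk}
R_n=\sum_{i=1}^nE\log\frac{f_0(y_i\mid x_i)}{\hat f_i(y_i\mid x_i)}.
\end{equation}
Each term is nonnegative, and $R_n/n$ is the average out-of-sample risk. When the partition is random, the expectation includes it, and $f_0$ is the density for the realized partition.

\subsection{Regression models that condition on the covariates}\label{S:conditional}

A \textbf{conditional model} is a jointly measurable family of densities $f_\theta(y\mid x)$, indexed by an arbitrary measurable space, together with a prior probability $\pi$ that does not depend on the data. Its marginal likelihood is
\[
f(\by\mid\bX)=\int\prod_{i=1}^nf_\theta(y_i\mid x_i)\,\pi(d\theta).
\]
By the chain rule, its posterior predictive densities have risk
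\begin{equation}\label{BF}
R_n=E\log\frac{\prod_if_0(y_i\mid x_i)}{f(\by\mid\bX)}.
\end{equation}
The class includes spike-and-slab and shrinkage priors, priors that cluster the coefficients, Gaussian processes, Bayesian neural networks and nonparametric density regressions, with any hyperpriors.

Some popular priors depend on the selected covariates. To cover them, define a \textbf{selection model} by a marginal likelihood
\[
f(\by\mid\bX)=\sum_{S\subset\{1,\dots,p\},\ |S|\le n}\pi(S)\,f_S(\by\mid\bX_S).
\]
Here $\pi$ does not depend on the data, and $f_S$ is any density for $\by$ given the columns in $S$. This allows $g$-priors, standardization and knots at sample medians. For selection models, we take (\ref{BF}) as the definition of $R_n$.

\medskip
\noindent\textbf{A benchmark.} The \emph{spike-and-slab model} is the conditional model $y\sim N(\sum_{j\in S}b_jx_j,\tilde\sigma^2)$ with the following prior. The size $|S|$ is uniform on $\{0,\dots,p\}$, the set $S$ is uniform given its size, the $b_j$ are independent $N(0,1)$, and $\log\tilde\sigma$ is standard Laplace.

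\subsection{Joint model}\label{S:joint}

By \textbf{Gaussian VariScan} we mean the likelihood (\ref{truth}), with all its parameters unknown, and the following priors. The partition follows $\mathbb{PDP}(\alpha_1,d)$, with fixed mass $\alpha_1>0$ and discount $d\sim\frac12\delta_0+\frac12U(0,1)$. Given a partition with $q$ clusters, the number of cluster predictors is uniform on $\{0,\dots,q\}$, and their set is uniform given its size. Their coefficients are independent $N(0,1)$. The logarithms of the two noise levels are independent standard Laplace variables.

This is a simplified form of the model of Guha and Baladandayuthapani (2016). It keeps their prior on partitions and their option of using latent vectors as cluster representatives. It has normal latent elements in place of the nested Dirichlet process, normal slabs, and no outlier indicators or spline terms.

\section{Posterior prediction}\label{S:post}

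The \textbf{single-stage} predictor is the posterior predictive density of Gaussian VariScan, given the earlier subjects and the current covariates.

The original implementation of VariScan clusters first and regresses afterwards. We also analyze a \textbf{two-stage} predictor of this kind. Let $n_0=\lceil C_0\tau^4\log p\rceil$, where $C_0$ is a sufficiently large constant depending on $\tau_*$.

\begin{enumerate}
\item[\textbf{Stage 1}] Predict the first $n_0$ responses by $N(0,1)$. Link covariates $j$ and $l$ if $n_0^{-1}\sum_{i\le n_0}x_{ij}x_{il}\ge1/2$, and let $\hat\bc$ be the partition into connected components.
\item[\textbf{Stage 2}] Apply Gaussian VariScan to the later subjects, with the partition fixed at $\hat\bc$. To guard against a clustering error, combine its predictions with the $N(0,1)$ prediction by Bayes' rule, with initial weights $1/2$.
\end{enumerate}

\section{Prediction rates}\label{S:rates}

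\noindent\textbf{The true model.} For the lower bounds, the cluster sizes and coefficients are given. Put $m=\max_km_k$, fix $\kappa>0$, and assume the following.
\begin{enumerate}
\item[(a)] The columns of the covariate matrix are in uniformly random order.
\item[(b)] Each cluster predictor has size $m_k\ge\tau^2$.
\item[(c)] The number $N$ of singleton clusters that are not predictors satisfies $N\ge ns^2m^2p^{\kappa}$.
\end{enumerate}
Assumption (a) is the exchangeability of covariates that underlies VariScan. For a model that treats the columns symmetrically, it does not change the risk. Assumption (b) says that the cluster predictors are informative about their latent variables. Assumption (c) says that they are hidden among many unrelated covariates. The remaining clusters are arbitrary. The prior may depend on $n,p,\tau,\sigma$, all the cluster sizes and the true coefficients.

\begin{theorem}\label{T:cond}
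Let $\Phi_n$ be given by (\ref{Phi}).
\begin{enumerate}
\item Under (a)--(c), every conditional model and every selection model has
\[
R_n\ \ge\ \Phi_n/C-C.
\]
\item For every partition, the spike-and-slab model has $R_n\le C(\Phi_n+\log p)$.
\end{enumerate}
\end{theorem}

See Sections \ref{A:lower} and \ref{A:spike} of the Appendix for a proof. Thus no conditional model improves on ordinary variable selection by more than a constant factor, once $\Phi_n$ exceeds a multiple of $\log p$. Summed over $k$, the middle terms of (\ref{Phi}) give $\tau\|\beta\|_1\sqrt{n\log p}$. For standardized covariates, the true regression vector has $\ell_1$ norm of order $\tau\|\beta\|_1$. So this is $n$ times the familiar slow rate for $\ell_1$ balls (Raskutti et al., 2011).

\begin{remark}
The proof of Part 1 uses the responses only through their signs. It therefore also applies to binary regression models when only $\sgn(y_i)$ is observed.
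\end{remark}

The next result concerns a test subject after exactly $n$ training subjects.

\begin{theorem}\label{T:test}
Assume (a)--(c), and consider a conditional model with $R_n<\infty$. For measurable $\psi:\mathbb R\to[-1,1]$, let $\hat\psi(x)$ be the posterior predictive mean of $\psi(y)$ at $x$, given the first $n$ subjects. Then
\[
\bigl|E\{y_{n+1}\hat\psi(x_{n+1})\}\bigr|\le C\max_k|\beta_k|\sqrt{\frac{R_n+1}{\tau^2\log p}}+\frac{C}{\sqrt n}.
\]
\end{theorem}

See Section \ref{A:test} for a proof. Suppose that $\beta_k=s^{-1/2}$ and $R_n=O(n)$. The latter holds, for example, if the prior gives mass $e^{-n}$ or more to the $N(0,1)$ prediction. If $n\to\infty$ and $n=o(\tau^2s\log p)$, the predictive probability of a positive response then has vanishing covariance with the response. For the true conditional probability, this covariance stays bounded away from zero.

Joint modeling escapes both bounds.

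\begin{theorem}\label{T:joint}
Let $\Psi_n$ be given by (\ref{Psi}).
\begin{enumerate}
\item For every partition, the two-stage predictor has $R_n\le C(\Psi_n+\tau^4\log p)$.
\item Suppose that $\bc\sim\mathbb{PDP}(\alpha_0,d_0)$ for fixed $\alpha_0>0$ and $0<d_0<1$. Given $\bc$, let the cluster predictors and coefficients be chosen by any rule, possibly randomized. Then the single-stage predictor has $R_n\le C(E\Psi_n+\tau^4\log p)$.
\end{enumerate}
\end{theorem}

See Section \ref{A:joint} for a proof. The single-stage predictor is not told $\alpha_0,d_0,s,\tau$ or $\sigma$. For fixed $s$ and $\tau$, and $p$ polynomial in $n$, both bounds are $O(\log n)$. This is the order required to learn the coefficients when the clusters are known (Clarke and Barron, 1990).

A PDP with positive discount produces polynomially many singletons, so the two sides can be compared on the data for which VariScan was designed.

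\begin{corollary}\label{C:PDP}
Fix $\alpha_0>0$ and $0<d_1<d_0<1$, and draw $\bc\sim\mathbb{PDP}(\alpha_0,d_0)$. Put $m_0=\lceil\tau^2+\tau\sqrt n\,\rceil$. Choose $s$ cluster predictors uniformly among the clusters with sizes in $[m_0,2m_0]$, and set $\beta_k=s^{-1/2}$. If there are fewer than $s$ such clusters, set $\beta=0$. Suppose that $n\to\infty$ and $ns^2m_0^2\le p^{d_1}$. Then, for all large $n$,
\begin{align*}
\frac{R_n}{n}&\ge\frac1C\min\Bigl\{1,\ \tau\sqrt{\frac{s\log p}{n}}\Bigr\}&&\text{for every conditional or selection model},\\
\frac{R_n}{n}&\le C\,\frac{(s+\tau^4)\log p}{n}&&\text{for both VariScan predictors}.
\end{align*}
\end{corollary}

See Section \ref{A:PDP} for a proof. Two cases show the size of the gap. In both, let $p$ be a sufficiently large power of $n$.

\medskip
\noindent\textbf{Fixed correlations.} With $s$ and $\tau$ fixed, VariScan has cumulative risk $O(\log n)$. Every conditional model has cumulative risk of order at least $\sqrt{n\log n}$.

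\medskip
\noindent\textbf{Weak correlations.} With $\tau^2=\sqrt s$ and $n\asymp s^{5/4}$, the average risk of VariScan tends to zero. The average risk of every conditional model stays bounded away from zero.

\section{Conclusions}\label{S:concl}

When covariates are redundant measurements of latent variables, their correlations contain predictive information that Bayesian updating of a conditional likelihood cannot use efficiently. Enlarging the model or refining the prior does not help. At best, a conditional model behaves as though it selected covariates one at a time and paid $\log p$ for each. This gives a theoretical basis for the central design choice of VariScan.

The results have three limitations. First, the upper bounds are for Gaussian VariScan, and we have not analyzed the nested Dirichlet process version. Second, the lower bounds require many singleton clusters and $p$ polynomially larger than $n$. We do not claim that condition (c) is the weakest possible. Third, Theorem \ref{T:cond} concerns cumulative risk, or equivalently marginal likelihood. Outside the range covered by Theorem \ref{T:test}, it does not exclude a prior that accepts large losses on early subjects and predicts well at one chosen sample size.

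\appendix

\section{Proofs of the lower bounds}\label{A:all}

\subsection{Notation}\label{A:notation}

Put $L=\log p$ and $M=\sum_km_k$. Condition on the positions of all non-predictor clusters with at least two members. It suffices to prove the bounds conditionally and then average, using Jensen's inequality for Theorem \ref{T:test}. Call the other $N+M$ columns the \emph{pool}.

Encode the positions of the cluster predictors by the set $a=\{(j,k):j\in A_k\}$. By (a), its law $\mu$ is uniform over all placements in the pool. Consider a set $T$ of pairs that is contained in some placement. Write $T_k=\{j:(j,k)\in T\}$ and $t_k=|T_k|$. Counting placements gives
\begin{equation}\label{mu}
\mu(a\supset T)\le(m/N)^{|T|}.
\end{equation}

For one subject, define a law $P_T$ for the covariates $x$ and the latent vector $v=(v_1,\dots,v_s)$ as follows. Columns in $T_k$ equal $v_k$ plus $N(0,\tau^2)$ noise. The other pool columns are independent $N(0,1+\tau^2)$ variables, independent of everything else. Columns outside the pool have their true law. Thus $P_a$ is the true law given $a$. Let
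\[
\hat v_k^T=\frac{1}{\tau^2+t_k}\sum_{j\in T_k}x_j .
\]
Under $P_T$, the error $v_k-\hat v_k^T$ is $N(0,\tau^2/(\tau^2+t_k))$ and is independent of $x$. It has the same distribution under $P_a$ for every $a\supset T$.

For $T\subset a$, let $J=\{k:t_k\le m_k/2\}$ and define
\begin{gather*}
V_T=\sum_{k\in J}\beta_k(v_k-\hat v_k^T),\qquad U_{a,T}(x)=\sum_{k\in J}\beta_k(\hat v_k^a-\hat v_k^T),\\
\Delta_T=\sum_{k\in J}\beta_k^2\Bigl(\frac{\tau^2}{\tau^2+t_k}-\frac{\tau^2}{\tau^2+m_k}\Bigr)\le1.
\end{gather*}
Under the true law given $a$, Gaussian projection gives
\begin{equation}\label{proj}
U_{a,T}=E(V_T\mid x),\qquad U_{a,T}\sim N(0,\Delta_T),\qquad \operatorname{Cov}(y,U_{a,T})=\Delta_T .
\end{equation}
Also, $U_{a,T}$ is independent of the collection of columns outside $\bigcup_k(A_k\setminus T_k)$. For $k\in J$, assumption (b) gives $(m_k-t_k)/(\tau^2+m_k)\ge1/4$. Hence
\begin{equation}\label{four}
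\operatorname{Var}(V_T)=\sum_{k\in J}\frac{\beta_k^2\tau^2}{\tau^2+t_k}\le4\Delta_T .
\end{equation}

The test statistic is
\[
Z_{a,T}=\sum_{i=1}^n\sgn(y_i)\,U_{a,T}(x_i).
\]
We use the following bound twice. If $|z|\le|U|$, where $U\sim N(0,\Delta)$ and $\Delta\le1$, then
\begin{equation}\label{mgf}
\log Ee^{\lambda z}\le\lambda Ez+4\lambda^2\Delta\qquad(|\lambda|\le1).
\end{equation}
Indeed, $e^u\le1+u+u^2e^{|u|}/2$, and a standard normal $\xi$ satisfies $E(\xi^2e^{|\xi|})/2\le E(\xi^2e^\xi)=2\sqrt e<4$.

\subsection{Three lemmas}

Put $\delta=p^\kappa m/N$. The first lemma splits any distribution on placements into pieces. Each piece has a known core, and the rest of the placement is widely spread.

\begin{lemma}\label{L:core}
The support of any law $\nu$ on placements can be partitioned into cells with the following properties. Each cell $B$ has a core $T$, contained in all its members, such that
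\begin{equation}\label{spread}
\nu(a\supset F\mid B)\le\delta^{|F|}\quad\text{for every set of pairs $F$ disjoint from $T$}.
\end{equation}
Moreover, the core $T(a)$ of the cell containing $a$ satisfies
\[
\kappa L\,E_\nu|T(a)|\le\KL(\nu\|\mu)+1.
\]
\end{lemma}

\begin{proof}
Remove cells one at a time. At step $l$, let $\nu_l$ be the restriction of $\nu$ to the remaining placements, and let $W_l>0$ be its total mass. Choose $T^{(l)}$ to maximize $\nu_l(a\supset T)\delta^{-|T|}$, breaking ties in a fixed order. Let $B_l$ consist of the remaining placements that contain $T^{(l)}$, and put $w_l=\nu(B_l)$.

Maximality gives (\ref{spread}). Comparison with the empty set gives $w_l\ge\delta^{|T^{(l)}|}W_l>0$, so the procedure terminates. By the log-sum inequality and (\ref{mu}),
\[
\KL(\nu\|\mu)\ge\sum_lw_l\log\frac{w_l}{\mu(B_l)}\ge\kappa L\sum_lw_l|T^{(l)}|+\sum_lw_l\log W_l .
\]
Since $W_{l+1}=W_l-w_l$, the last sum is at least $\int_0^1\log u\,du=-1$.
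\end{proof}

The second lemma says that the spread part cannot be seen in a single subject. Put $h^2=2(1+\tau_*^{-2})/n$.

\begin{lemma}\label{L:invisible}
Let $B$ be a cell with core $T$, and let $\bar P=\sum_a\nu(a\mid B)P_a$. If a function $G(x,v)$ has second moment at most $w$ under both $\bar P$ and $P_T$, then
\[
|E_{\bar P}G-E_{P_T}G|\le2h\sqrt w .
\]
\end{lemma}

\begin{proof}
Write $H^2=\int(\sqrt{d\bar P}-\sqrt{dP_T})^2$. By the Cauchy--Schwarz inequality, the difference is at most $H(2E_{\bar P}G^2+2E_{P_T}G^2)^{1/2}$. It remains to show that $H\le h$.

Let $\varphi_b$ be the $N(0,b)$ density. Define
\[
\ell(x,u)=\frac{\varphi_{\tau^2}(x-u)}{\varphi_{1+\tau^2}(x)},\qquad K(u)=\int\ell(x,u)^2\varphi_{1+\tau^2}(x)\,dx .
\]
A Gaussian integral gives $EK(v_k)=1+\tau^{-2}$. The two laws have the same marginal for $v$. Given $v$, the likelihood ratio of $P_a$ to $P_T$ is
\[
\Lambda_a=\prod_{(j,k)\in a\setminus T}\ell(x_j,v_k).
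\]

Fix $a\in B$. Put $w(j,k')=\{K(v_k)+K(v_{k'})\}/2$ if $(j,k)\in a\setminus T$ for some $k$, and $w(j,k')=0$ otherwise. Consider $E_{P_T}(\Lambda_a\Lambda_{a'}\mid v)$ for $a'\in B$. A column that occurs in only one of the two products contributes the factor 1. A column that occurs in both contributes at most $w(j,k')$, where $k'$ is its label in $a'$. Therefore
\[
E_{P_T}(\Lambda_a\Lambda_{a'}\mid v)\le\prod_{e\in a'\setminus T}\{1+w(e)\}=\sum_{F\subset a'\setminus T}\ \prod_{e\in F}w(e).
\]
By (\ref{spread}), the average of the right side over $a'\sim\nu(\cdot\mid B)$ is at most $\prod_e\{1+\delta w(e)\}\le e^{u}$, where
\[
u=\frac\delta2\sum_{k,k'=1}^sm_k\{K(v_k)+K(v_{k'})\}.
\]
This bound does not depend on $a$. Given $v$, the chi-squared divergence of $\bar P$ from $P_T$ is thus at most $e^u-1$. The conditional squared Hellinger distance is then at most $\min(2,e^u-1)\le2u$. Taking the expectation over $v$ and using (c),
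\[
H^2\le2\delta sM(1+\tau^{-2})\le2(1+\tau_*^{-2})\,p^\kappa s^2m^2/N\le h^2.\qedhere
\]
\end{proof}

The third lemma controls the statistic on the true data, even when $T$ is chosen after seeing them. Put $\gamma=\sqrt{2/\{\pi(1+\sigma^2)\}}$, where $\pi$ here is the circle constant.

\begin{lemma}\label{L:select}
Let the data follow the true model. Let $T\subset a$ be any random set, which may depend on the data. For $0\le\lambda\le1$,
\[
\lambda EZ_{a,T}\ge n(\lambda\gamma-4\lambda^2)E\Delta_T-L\,E|T|-1.
\]
\end{lemma}

\begin{proof}
For fixed $a$ and $T$, the pair $(y,U_{a,T})$ is centered Gaussian. By (\ref{proj}),
\[
E\{\sgn(y)U_{a,T}\}=\Delta_T\,E|y|/\operatorname{Var}(y)\ge\gamma\Delta_T .
\]
By (\ref{mgf}), the variable $\exp\{-\lambda Z_{a,T}+n(\lambda\gamma-4\lambda^2)\Delta_T\}$ has expectation at most 1. Since $\sum_{T\subset a}p^{-|T|}=(1+1/p)^M\le e$, the random set $T$ satisfies
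\[
E\exp\{-\lambda Z_{a,T}+n(\lambda\gamma-4\lambda^2)\Delta_T-L|T|\}\le e.
\]
Jensen's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{T:cond}, Part 1}\label{A:lower}

We may assume that $R_n<\infty$, so that the posterior is defined almost surely. For each class of models, we construct a random set $T\subset a$ such that, for all $0\le\lambda\le1$,
\begin{equation}\label{master}
R_n\ge\kappa L\,E|T|-1+\lambda EZ_{a,T}-4n\lambda^2E\Delta_T-4n\lambda h\,E\sqrt{\Delta_T}.
\end{equation}

\medskip
\noindent\textbf{Conditional models.} Consider two laws for $(a,\bX,\by,\theta)$. Under both, $(a,\bX)$ has its true distribution. Under $\mathbb P$, the responses also have their true distribution, and $\theta$ is drawn from the posterior. Under $\mathbb Q$, the parameter $\theta\sim\pi$ is independent of $(a,\bX)$, and the $y_i$ are drawn independently from $f_\theta(\cdot\mid x_i)$. Bayes' rule shows that $d\mathbb P/d\mathbb Q$ equals the ratio in (\ref{BF}). Hence
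\[
R_n=\KL(\mathbb P\|\mathbb Q).
\]
Expectations without a subscript are under $\mathbb P$.

Let $\nu_\theta$ be the conditional law of $a$ given $\theta$ under $\mathbb P$. Apply Lemma \ref{L:core} to $\nu_\theta$, and let $T=T(\theta,a)$ be the core of the cell containing $a$. Off the support of $\nu_\theta$, take $T=\emptyset$. The construction involves finitely many comparisons, so $T$ is measurable. Define
\[
g_\theta(x)=\int\sgn(y)f_\theta(y\mid x)\,dy\in[-1,1],\qquad b(\theta,a)=E_{P_a}\{g_\theta(x)U_{a,T}(x)\}.
\]
Given $(\theta,a)$, the subjects are independent under $\mathbb Q$, and each term of $Z_{a,T}$ has mean $b(\theta,a)$. Put
\[
W=\log\frac{\nu_\theta(a)}{\mu(a)}+\lambda Z_{a,T}-n\lambda b(\theta,a)-4n\lambda^2\Delta_T .
\]
By (\ref{mgf}), $E_{\mathbb Q}e^W\le\int\sum_a\nu_\theta(a)\,\pi(d\theta)=1$. The variational inequality $\KL(\mathbb P\|\mathbb Q)\ge EW-\log E_{\mathbb Q}e^W$ now gives
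\begin{equation}\label{DV}
R_n\ge E\,\KL(\nu_\theta\|\mu)+\lambda EZ_{a,T}-n\lambda Eb(\theta,a)-4n\lambda^2E\Delta_T .
\end{equation}

By (\ref{proj}), $b(\theta,a)=E_{P_a}(g_\theta V_T)$. Fix $\theta$ and a cell. The function $g_\theta V_T$ is the same for all $a$ in the cell, so the average of $b$ over the cell is $E_{\bar P}(g_\theta V_T)$. Under $P_T$, the variable $V_T$ is centered and independent of $x$, so $E_{P_T}(g_\theta V_T)=0$. Lemma \ref{L:invisible} and (\ref{four}) bound the average by $4h\sqrt{\Delta_T}$. Thus $Eb\le4hE\sqrt{\Delta_T}$. Substituting this and the last assertion of Lemma \ref{L:core} into (\ref{DV}) proves (\ref{master}).

\medskip
\noindent\textbf{Selection models.} Define $\mathbb P$ and $\mathbb Q$ in the same way, with $S$ in place of $\theta$ and with $\by\sim f_S(\cdot\mid\bX_S)$ under $\mathbb Q$. Again $R_n=\KL(\mathbb P\|\mathbb Q)$. Take $T=\{(j,k)\in a:j\in S\}$.

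Under $\mathbb Q$, given $(a,S)$, the variables $U_{a,T}(x_i)$ are independent of $\bX_S$ and hence of $\by$. So $Z_{a,T}$ is conditionally $N(0,n\Delta_T)$. Any given $r$ columns all belong to cluster predictors with probability at most $(M/N)^r$. Therefore, by (c),
\[
E_{\mathbb Q}(p^{\kappa|T|}\mid S)\le\sum_{F\subset S}(p^\kappa M/N)^{|F|}\le\exp(np^\kappa M/N)\le e.
\]
It follows that $W=\kappa L|T|+\lambda Z_{a,T}-4n\lambda^2\Delta_T$ satisfies $E_{\mathbb Q}e^W\le e$. The variational inequality gives (\ref{master}).

\medskip
\noindent\textbf{Completion of the proof.} Taking $\lambda=0$ in (\ref{master}) yields
\begin{equation}\label{coresize}
\kappa L\,E|T|\le R_n+1.
\end{equation}
Next take $\lambda=\gamma/32$. Apply Lemma \ref{L:select} and the inequality $4h\sqrt\Delta\le\gamma\Delta/2+8h^2/\gamma$ to obtain
\[
R_n\ge\frac{\gamma^2}{128}\,nE\Delta_T-L\,E|T|-2-\frac{nh^2}{4}.
\]
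Since $nh^2$ is a constant, the last two displays imply
\begin{equation}\label{resolv}
E(n\Delta_T+L|T|)\le C(R_n+1).
\end{equation}

Finally, we bound the contribution of cluster $k$ to $n\Delta_T+L|T|$ from below. If $t_k>m_k/2$, it is at least $m_kL/2$. Otherwise it is at least
\[
\frac{n\beta_k^2\tau^2}{4(\tau^2+t_k)}+t_kL .
\]
This is at least $n\beta_k^2/8$ when $t_k\le\tau^2$. When $t_k>\tau^2$, it is at least $n\beta_k^2\tau^2/(8t_k)+t_kL\ge\tau|\beta_k|\sqrt{nL/2}$. Hence $n\Delta_T+L|T|\ge\Phi_n/8$ for every $T$, and (\ref{resolv}) proves the claim. \qed

\subsection{Proof of Theorem \ref{T:test}}\label{A:test}

Use $\mathbb P$ and $T$ as constructed for conditional models, and now put $g_\theta(x)=\int\psi(y)f_\theta(y\mid x)\,dy$. The quantity to be bounded is the absolute value of $E\{g_\theta(x)\sum_k\beta_kv_k\}$, where $(x,v)$ belongs to a new subject. Given $\theta$ and the cell, $(x,v)$ has law $\bar P$. By Lemma \ref{L:invisible}, replacing $\bar P$ by $P_T$ changes the expectation by at most $2h$. Under $P_T$,
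\[
\Bigl|E_{P_T}\Bigl\{g_\theta\sum_k\beta_kv_k\Bigr\}\Bigr|=\Bigl|E_{P_T}\Bigl\{g_\theta\sum_k\beta_k\hat v_k^T\Bigr\}\Bigr|\le\Bigl(\sum_k\frac{\beta_k^2t_k}{\tau^2+t_k}\Bigr)^{1/2}\le\frac{\max_k|\beta_k|}{\tau}\sqrt{|T|}.
\]
Average this bound, and apply Jensen's inequality and (\ref{coresize}). \qed

\section{Proofs of the upper bounds and the corollary}

We use the following consequence of Jensen's inequality (Barron, 1998). Consider a Bayes mixture for $n$ independent observations. Suppose a set of parameters has prior mass at least $e^{-r}$, and each of its members has expected log-loss at most $\eta$ above the truth per observation. Then the expected excess log-loss of the mixture is at most $r+n\eta$.

\subsection{Proof of Theorem \ref{T:cond}, Part 2}\label{A:spike}

Choose $t_k$ members of $A_k$. Take $t_k=0$, $t_k=\lceil\tau|\beta_k|\sqrt{n/L}\,\rceil$ or $t_k=m_k$, according as the first, second or third term attains the $k$th minimum in (\ref{Phi}). In the second case, $\tau_*^2\le\tau^2\le\tau|\beta_k|\sqrt{n/L}\le m_k$. So the choice is feasible, and rounding changes $t_k$ by at most a constant factor. The resulting set $T$ satisfies
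\[
n\Delta^\circ+L|T|\le C\Phi_n,\qquad\text{where }\ \Delta^\circ=\sum_{k=1}^s\beta_k^2\Bigl(\frac{\tau^2}{\tau^2+t_k}-\frac{\tau^2}{\tau^2+m_k}\Bigr).
\]

The true regression of $y$ on the chosen columns has coefficients in $[-1,1]$ and residual variance in $[\sigma^2,1+\sigma^2]$. That variance exceeds $\operatorname{Var}(y\mid x)$ by $\Delta^\circ$, so the excess log-loss of this regression is at most $\Delta^\circ/(2\sigma^2)$. Changing each coefficient and the log standard deviation by at most $p^{-3}$ adds at most $Cp^{-3}$, since each covariate has variance at most $2p$. These parameters have prior mass at least $p^{-C(|T|+1)}$. Hence $R_n\le C(n\Delta^\circ+L|T|+L)$. \qed

\subsection{Proof of Theorem \ref{T:joint}}\label{A:joint}

Let $\omega$ denote the true partition, cluster predictors and coefficients. Let $D_i$ be the data on the first $i$ subjects, and $f_\omega$ their true density. Let $q_{\bc}$ be the joint marginal density of the data under Gaussian VariScan, with the partition fixed at its true value.

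\medskip
\noindent\textbf{Known partition.} For $r\le Cp^3$, we claim that
\begin{equation}\label{known}
E\Bigl\{\log\frac{f_\omega(D_r)}{q_{\bc}(D_r)}\Bigm|\omega\Bigr\}\le C(\Psi_r+L).
\end{equation}
Select the clusters $S=\{k:r\beta_k^2\ge L\}$. Restrict their coefficients, and the two log noise levels, to lie within $p^{-3}$ of the true values. This set has prior mass at least $p^{-C(|S|+1)}$.

Including the latent variables among the observations can only increase Kullback--Leibler divergence. Given the latent variables, all the observations are independent normals. So each parameter in the set has divergence at most $C(\sum_{k\notin S}\beta_k^2+p^{-5})$ per subject. Since $|S|L+r\sum_{k\notin S}\beta_k^2=\Psi_r$, the claim follows.

\medskip
\noindent\textbf{Recovery of the partition.} For $j\ne l$, the product $x_{ij}x_{il}$ has mean 1 if $c_j=c_l$, and mean 0 otherwise. Its subexponential norm is at most $C\tau^2$. By Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1), its average over $n_0$ subjects deviates from its mean by $1/2$ or more with probability at most $2\exp\{-n_0/(C\tau^4)\}$. For $C_0$ large enough, a union bound gives
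\begin{equation}\label{recover}
P(\hat\bc\ne\bc)\le p^{-2}\quad\text{for every partition }\bc.
\end{equation}

\medskip
\noindent\textbf{Part 1.} The $N(0,1)$ prediction has risk at most $C$ per subject, so Stage 1 costs at most $Cn_0$. The later subjects are independent of $\hat\bc$. Combining two predictors in Stage 2 adds at most $\log2$ to the cumulative loss of either one.

Suppose that $\hat\bc=\bc$. By the chain rule, the left side of (\ref{known}) is the sum of the cumulative risks for the covariates and for the responses, both of which are nonnegative. So Stage 2 costs at most $C(\Psi_n+L)$. If $\hat\bc\ne\bc$, it costs at most $Cn$. By (\ref{recover}) and $n\le p$, this event contributes at most $C$.

\medskip
\noindent\textbf{Part 2.} Under $\mathbb{PDP}(\alpha,d)$, a partition with cluster sizes $n_1,\dots,n_q$ has probability
\[
\frac{\prod_{k=1}^{q-1}(\alpha+kd)\ \prod_{k=1}^q\prod_{r=1}^{n_k-1}(r-d)}{\prod_{j=1}^{p-1}(\alpha+j)}.
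\]
Moving $d$ from $d_0$ to any point of $[d_0,d_0+(1-d_0)/(2p)]$ multiplies this by at least $(1-1/(2p))^p\ge1/2$. Moving $\alpha$ from $\alpha_0$ to $\alpha_1$ multiplies it by at least $\exp(-C\sum_{k\le p}1/k)\ge p^{-C}$. Thus the prior probability of every partition is at least $p^{-C}$ times its true probability.

Let $\bar q$ be the marginal density under the full joint model, and put $r=\max(n,n_0)$. Write $\mathcal H$ for Shannon entropy and $I$ for mutual information, both under the true law. The preceding comparison and (\ref{known}) give
\begin{equation}\label{total}
R_r+\sum_{i=1}^r\xi_i=E\log\frac{f_\omega(D_r)}{\bar q(D_r)}\le\mathcal H(\bc)+C(E\Psi_r+L),
\end{equation}
where
\[
\xi_i=E\log\frac{f_\omega(x_i)}{\bar q(x_i\mid D_{i-1})}\ge I(\omega;x_i\mid D_{i-1})\ge0 .
\]

We show that the terms $\xi_i$ absorb the large entropy $\mathcal H(\bc)$. The response has variance at most $1+\sigma^2$, and its conditional variance given $(\omega,x_i)$ is at least $\sigma^2$. Therefore $I(\omega;y_i\mid x_i,D_{i-1})\le\frac12\log(1+\sigma^{-2})$. The chain rule for mutual information gives
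\[
\sum_{i=1}^{n_0}\xi_i\ge I(\omega;D_{n_0})-Cn_0\ge\mathcal H(\bc)-\mathcal H(\bc\mid D_{n_0})-Cn_0 .
\]
There are at most $p^p$ partitions, so Fano's inequality and (\ref{recover}) give $\mathcal H(\bc\mid D_{n_0})\le2$. Substitute into (\ref{total}), and use $R_n\le R_r$ and $\Psi_r\le\Psi_n+n_0$. This yields $R_n\le C(E\Psi_n+n_0+L)$, as required. \qed

\subsection{Proof of Corollary \ref{C:PDP}}\label{A:PDP}

The upper bound follows from Theorem \ref{T:joint}, because $\Psi_n\le sL$.

For the lower bound, we use two facts about $\mathbb{PDP}(\alpha_0,d_0)$ (Pitman, 2006, Theorem 3.8 and Lemma 3.11). The number of singletons divided by $p^{d_0}$ converges almost surely to a positive finite limit. The same is true of $k^{1/d_0}\varpi_k$ as $k\to\infty$, where $\varpi_k$ is the $k$th largest limiting cluster frequency.

Put $\kappa=(d_0-d_1)/2$. By the first fact, $N\ge ns^2(2m_0)^2p^\kappa$ with probability tending to one. By the second, the number of $k$ with $p\varpi_k\in[5m_0/4,7m_0/4]$ is almost surely of order $(p/m_0)^{d_0}$, which is of larger order than $s$. Given the frequencies, each of these clusters has a binomial size. By Chebyshev's inequality, it lies outside $[m_0,2m_0]$ with probability at most $32/m_0\to0$. By Markov's inequality, at least $s$ clusters have sizes in this range with probability tending to one.

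Condition on the cluster sizes and on the sizes of the chosen predictors. By exchangeability, (a) holds. On an event of probability tending to one, (b) and (c) hold as well. On that event, $m_kL\ge\tau\sqrt{nL/s}$, so
\[
\Phi_n=\min\{n,\tau\sqrt{nsL}\}\to\infty .
\]
Apply Theorem \ref{T:cond} on this event, and use the nonnegativity of the risk on its complement. \qed

\end{document}
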